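\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Depth of Narrow ReLU Networks for Level-Set Approximation of Graphs in Dimensions Two, Three and Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vallin, Larsson and Larson approximate the graph of a $C^2$ function $\phi$ of $d$ variables, to accuracy $\eps$, by the zero contour of a ReLU network of width $d+1$ and depth $O(\eps^{-(d+1)})$. Their networks also approximate the level-set function $\phi(x)-y$ uniformly. We prove that networks of width $d+1$ need worst-case depth $\eps^{-(2-1/(d-1))}$ for this task, up to logarithmic factors and with no restriction on the weights. For $d=2,3,4$ we attain this bound with the type of layer used in the original construction. The exponents $3$, $4$, $5$ are thus replaced by the optimal exponents $1$, $3/2$, $5/3$. In particular, storing many bits in each weight, which halves the exponent for wider networks, cannot improve it for $d=2,3$ and improves it only partly for $d=4$. The lower bound rests on a transport estimate showing that short blocks of consecutive layers must each carry information about the gradient of $\phi$.
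\end{abstract}

\section{Introduction}

A ReLU network with no more neurons per layer than inputs has little room to compute, because an inactive neuron discards one direction of the input. Such networks are not universal approximators. Vallin, Larsson and Larson \cite{VLL} showed that their zero contours can nevertheless approximate the graph of any $C^2$ function of $d$ variables. Their construction uses $O(\eps^{-(d+1)})$ layers, and they suggest that an exponent of $d$ cannot be avoided. We ask how many layers are really needed.

\paragraph{Contributions.} We consider networks of width $d+1$ on $\R^{d+1}$ that approximate $\phi(x)-y$ uniformly, as those of \cite{VLL} do. The following bounds hold up to logarithmic factors.
\begin{itemize}
\item For every $d\ge2$, the worst-case depth is at least $\eps^{-\gamma_d}$, where
\begin{equation}
\gamma_d=2-\frac1{d-1}.
\end{equation}
\item Depth $\eps^{-d/2}$ always suffices. This matches the lower bound for $d=2,3$.
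\item For $d=4$, depth $\eps^{-5/3}$ suffices, which again matches.
\end{itemize}
The exponents of $1/\eps$ compare as follows.
\begin{center}
\begin{tabular}{lccc}
 & $d=2$ & $d=3$ & $d=4$\\ \hline
Width $d+1$, upper bound of \cite{VLL} & $3$ & $4$ & $5$\\
Width $d+1$, optimal (this paper) & $1$ & $3/2$ & $5/3$\\
Sufficiently large fixed width \cite{YZ} & $1/2$ & $3/4$ & $1$
\end{tabular}
\end{center}

\paragraph{Related Works.} The closest work is \cite{VLL}. From it and from \cite{VLL0} we take the description of layers as projections and the idea of sweeping through the domain with them. Qualitative limitations of networks whose width equals the input dimension are proved in \cite{HS,Johnson,Beise,RenLim}. The nested convex sets used below go back to the non-universality proof of Hanin and Sellke \cite{HS}. With one more neuron than inputs, the networks become universal, and depth bounds are given in \cite{HS} and, for $L^p$ error, in \cite{Narrow}.

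At larger fixed width, the bit extraction technique of \cite{BMM} gives rates beyond the classical ones \cite{Yar}. For $C^2$ functions, Yarotsky and Zhevnerchuk \cite{YZ} reduce the classical size $\eps^{-d/2}$ to depth $\eps^{-d/4}$, up to logarithms, at width $2d+10$. One further neuron can carry $y$. The matching lower bound counts sign patterns of polynomials \cite{Warren,GJ}. Our lower bound is stronger for $2\le d\le7$.

Several ingredients of our proofs have earlier sources. We also count sign patterns, but apply the count to a block of layers at a time. The transport estimate is an elementary discrete relative of the commutator estimate of DiPerna and Lions \cite{DL}. The constructions use the nodal basis functions of \cite{Yar}, a schedule resembling sparse grids \cite{BG}, Cantor encoding of bit strings \cite{SS}, and Bennett's method of undoing a computation \cite{Bennett}. Shifted grids were used to obtain uniform bounds, in a different way, in \cite{LSYZ}.

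\paragraph{Outline.} Section~\ref{sec:problem} states the main result. Section~\ref{sec:cells} describes the convex cells of a narrow network, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} contains the constructions, and Section~\ref{sec:concl} concludes. Four auxiliary proofs are in the appendix.

\section{Approximation Problem}\label{sec:problem}

Throughout, $d\ge2$, $\eps>0$ is small, and $L=\log(1/\eps)$. The letters $c,C$ denote positive constants depending only on $d$. We write $z=(x,y)\in\R^d\times\R$ and $a_+=\max(a,0)$.

\begin{definition}[Required Depth]
Let $\mathcal C$ be the set of $C^2$ functions on the unit ball $B^d$ whose partial derivatives of orders $0,1,2$ are bounded by $1$. A network of width $d+1$ and depth $N$ is an affine function of a composition of $N$ maps $z\mapsto\mathrm{ReLU}(A_kz+b_k)$ of $\R^{d+1}$. Let $N_d(\eps)$ be the least $N$ such that every $\phi\in\mathcal C$ admits such a network $F$, of depth at most $N$, with
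\begin{equation}\label{eq:goal}
\boxed{\ |F(x,y)-(\phi(x)-y)|\le\eps\quad\text{on }B^d\times[-2,2]\ }
\end{equation}
\end{definition}

\begin{definition}[Vertical Networks]
A \emph{projection} is a map
\begin{equation}\label{eq:proj}
\pi(z)=z-\ell(z)_+\,v,\qquad \ell\text{ affine},\quad |v|=1,\quad \nabla\ell\cdot v=1 .
\end{equation}
It is \emph{vertical} if $\ell$ does not depend on $y$. A vertical network of depth $N$ is an affine function of a composition of $N$ vertical projections. We define $N_d^{\rm v}(\eps)$ in the same way as $N_d(\eps)$, using vertical networks.
\end{definition}

By \cite[Section 3]{VLL}, an affine function of $N$ composed projections agrees on any bounded set with a network of width $d+1$ and depth $N$. Hence $N_d\le N_d^{\rm v}$.

The networks built in \cite{VLL} are vertical. Vertical projections commute with translations in $y$, so a vertical network whose zero contour is the graph of $\hat\phi$ is a multiple of $\hat\phi(x)-y$. After normalization, \eqref{eq:goal} is therefore exactly the requirement $\sup|\phi-\hat\phi|\le\eps$ of \cite{VLL}.

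\subsection{Main Result}

\begin{thm}[Optimal Depth]\label{thm:main}
For every $d\ge2$,
\begin{equation}\label{eq:main}
\boxed{\ c\,\eps^{-\gamma_d}L^{-3d-2}\le N_d(\eps)\le N_d^{\rm v}(\eps)\le C\eps^{-d/2}L^{d/2+1}\ }
\end{equation}
and, for $d=4$,
\begin{equation}\label{eq:main4}
\boxed{\ N_4^{\rm v}(\eps)\le C\eps^{-5/3}L^{6}\ }
\end{equation}
Thus, for $d=2,3,4$, both $N_d(\eps)$ and $N_d^{\rm v}(\eps)$ have order $\eps^{-\gamma_d}$ up to logarithmic factors.
\end{thm}

\begin{rem}[Scope]\label{rem:scope}
The upper bounds apply directly to the zero contour and classification problems of \cite{VLL}. The lower bound applies to the zero contour of every vertical network, and to every network of width $d+1$ under \eqref{eq:goal}. We do not claim it for nonvertical networks that only have to fit the zero contour.
\end{rem}

\subsection{Proof Outline}
\begin{itemize}
\item A narrow network divides its domain into convex cells, and is constant in one direction on each. For a suitable target, the chords of a cell in that direction are short.
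\item Following these chords backwards through the layers transports a small averaging window almost rigidly. Its total displacement is nearly tangent to the level sets of $\phi(x)-y$, and so reveals a directional derivative of $\phi$.
\item With too few layers, some short block of layers would reveal more independent derivatives than its parameters can encode.
\item The constructions sweep along one coordinate and update the fine scales of $\phi$ less often than the coarse ones. For $d=4$, we also slide points along the graph until two coordinates are free to serve as registers for bit extraction.
\end{itemize}

\section{Geometry of the Cells}\label{sec:cells}

Let $\Omega=[0,1/d]^{d+1}$ and $M=\lfloor\eps^{-\gamma_d}L^{-3d}\rfloor$. This section and the next prove the following statement.

\begin{prop}[A Hard Target]\label{prop:hard}
There is a smooth $\phi$ with $\|\phi\|_{C^2}\le CL$ such that, for $f(x,y)=\phi(x)-y$, no affine function $F$ of $M$ composed projections $\pi_M\circ\dots\circ\pi_1$ satisfies
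\begin{equation}\label{eq:acc}
|F-f|\le\eps\quad\text{on }\Omega .
\end{equation}
\end{prop}

This implies the first inequality in \eqref{eq:main}. Indeed, after an arbitrarily small perturbation, a network of depth $N$ has invertible matrices. The ReLU of a single coordinate is a projection, and conjugation by an invertible affine map preserves the form \eqref{eq:proj}. The network is therefore an affine function of $(d+1)N$ projections. Rescaling $y$ and the output by a factor $CL$ gives $N_d(\eps/(CL))\ge M/(d+1)$.

\paragraph{The Targets.} Fix $2d-1$ unit vectors in $\R^d$, any $d$ of them independent, and let $\omega_1,\omega_2,\dots$ run through them cyclically. For a large constant $A$ and a small constant $c_0$, we use the targets
\begin{equation}\label{eq:target}
\phi(x)=\sum_{1\le j\le L}A^{-2j}\cos(A^j\omega_j\cdot x)+\psi(x),\qquad \|\psi\|_{C^2}\le c_0 .
\end{equation}
They satisfy $\|\phi\|_{C^1}\le C$ and $\|\phi\|_{C^2}\le CL$. The perturbation $\psi$ will be chosen at random in Section~\ref{sec:count}. Until then we assume that $F$ satisfies \eqref{eq:acc} for a target of this form.

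\paragraph{Cells and Chords.} Write $\pi_k(z)=z-\ell_k(z)_+v_k$ and $P_k=\{\ell_k=0\}$. Starting from $K_0=\Omega$, define
\begin{equation}
K_k=K_{k-1}\cap\{\ell_k\le0\},\qquad C_k=K_{k-1}\cap\{\ell_k\ge0\},\qquad G_k=K_{k-1}\cap P_k .
\end{equation}
We call $C_k$ a \emph{cell} and $G_k$ its \emph{base}. The first $k-1$ projections fix $K_{k-1}$, so $F$ is constant on every chord of $C_k$ parallel to $v_k$. The same holds for the last cell $C_{M+1}=K_M$ and a suitable unit vector $v_{M+1}$, because $F$ is affine there. The cells cover $\Omega$ and have disjoint interiors.

Let $h_k$ be the greatest length of these chords, and let $w_k$ be the diameter of the projection of $C_k$ onto the $x$ variables. For $z\in G_k$, let $\tau_k(z)$ be the length of the chord starting at $z$. Set $\tau_k=0$ elsewhere. The function $\tau_k$ is concave on $G_k$.

\begin{lem}[Short Chords]\label{lem:chords}
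Every cell satisfies $h_kw_k\le C\eps$.
\end{lem}

The proof is in Appendix~\ref{app:cells}. Let $\Var(\tau_k)$ denote the total variation of $\tau_k$ as a function on $P_k$, including its jumps.

\begin{cor}\label{cor:var}
Every cell has volume $|C_k|\le Ch_kw_k^{d-1}\le C\eps$. If $d\ge3$, then
\begin{equation}\label{eq:var}
\boxed{\ \Var(\tau_k)\le Ch_kw_k^{d-2}\le C\eps\ }
\end{equation}
\end{cor}

\begin{proof}
The cell lies in a box with $d$ sides of length $w_k\le1$ and one side of length $1$. Its shadow in any direction thus has measure at most $Cw_k^{d-1}$, which gives the volume bound. By monotonicity of intrinsic volumes, every convex subset of $G_k$ has perimeter at most $Cw_k^{d-2}$ in $P_k$. The sets $\{\tau_k>a\}$, $0<a<h_k$, are convex, so \eqref{eq:var} follows from the coarea formula.
\end{proof}

The volume bound gives $M\ge c/\eps$, which proves Proposition~\ref{prop:hard} for $d=2$. For the rest of the lower bound we assume $d\ge3$.

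\begin{lem}[A Common Direction]\label{lem:frame}
There are an integer $\Lambda$ and a finite list of \emph{frames}, both depending only on $d$, with the following property. A frame consists of a ball $B_0\subset\Omega$ and orthonormal coordinates $z=(\zeta,s)\in\R^d\times\R$. In at least one frame, whenever $G_k$ meets $B_0$, the half-space $\{\ell_k\le0\}$ has the form $\{s\le q(\zeta)\}$ with $q$ affine and $|\nabla q|\le\Lambda$.
\end{lem}

This is also proved in Appendix~\ref{app:cells}. We work in such a frame from now on.

\section{The Lower Bound}\label{sec:lower}

We use two length scales,
\begin{equation}
\rho=\eps^{1-1/(d-1)}/L,\qquad \lambda=L^2\eps/\rho .
\end{equation}
Measurements will be made at scale $\rho$, and $\psi$ will oscillate at scale $\lambda$. We have $\eps\ll\rho\le\eps/\rho\ll\lambda\ll1$, and
\begin{equation}\label{eq:scales}
L\rho^2\le\eps,\qquad M\rho\,\eps\le M\rho\lambda^{d-1}\le L^{-4}.
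\end{equation}

\subsection{Good Boxes}

Put $H=20d(1+\Lambda)$ and $D=[-4\rho,4\rho]^d$. Tile space by a lattice of translates of $D\times[-H\rho,H\rho]$. A \emph{box} is a tile contained in $B_0$, and a \emph{column} consists of the boxes with a given projection onto $\zeta$. The number of boxes has order $\rho^{-d-1}$. Let $\Var(\tau_k;U)$ be the variation of $\tau_k$ in the interior of a box $U$.

\begin{definition}[Good Box]
Let $\theta>0$ be a small constant, fixed in the next subsection. A box $U$ is \emph{good} if every cell meeting it has $h_k\le\theta\rho$, and $\sum_k\Var(\tau_k;U)\le\theta\rho^d$.
\end{definition}

Let $I(U)$ be the smallest interval containing the indices of all cells that meet $U$. Its length is the difference of its endpoints. For a good box this is at least $1$, since no single cell contains the box.

\begin{lem}\label{lem:good}
The proportion of boxes that are not good tends to zero with $\eps$. Moreover, if $I$ is an interval of length $3r$, each column has at most six boxes for which $I(U)$ lies in $I$ and has length at least $r$.
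\end{lem}

\begin{proof}
By \eqref{eq:var}, the variation condition fails for a proportion at most $CM\eps\rho$. A cell with $h_k>\theta\rho$ has $w_k\le C\eps/\rho$. Its $C\rho$-neighborhood therefore has volume at most
\[
|C_k|+C\rho(w_k+\rho)^{d-1}\le C\eps w_k^{d-2}+C\rho(\eps/\rho)^{d-1}\le C\rho(\eps/\rho)^{d-1}.
\]
Summing over $k$ and using \eqref{eq:scales} proves the first claim.

Now let $U'$ lie above $U$ in one column, with a box between them. Take $z\in C_k\cap U$ and $z'\in C_{k'}\cap U'$. If $k'>k$, then $z'\in K_k$, so the segment $[z,z']$ meets $G_k$. The segment is steeper than $\Lambda$, and Lemma~\ref{lem:frame} gives $\ell_k(z')>\ell_k(z)\ge0$, a contradiction. Hence $I(U)$ and $I(U')$ share at most an endpoint. The second claim follows.
\end{proof}

\subsection{Transport through a Good Box}

\paragraph{Fronts.} Fix a good box $U$ and place the origin at its center. Let $k_0$ be the last index with $0\in K_{k_0}$. For $k\le k_0$,
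\[
K_k\cap U=\{(\zeta,s)\in U: s\le g_k(\zeta)\},
\]
where $g_k$ is $\Lambda$-Lipschitz on $D$ and $g_k(0)\ge0$. To see this, start with $g_0=H\rho$. If $G_k$ misses $U$, the convex set $K_{k-1}\cap U$ lies on the same side of $P_k$ as the origin, and $g_k=g_{k-1}$. Otherwise $g_k=\min(g_{k-1},q)$ with $q$ as in Lemma~\ref{lem:frame}. For small $\theta$ we also have
\begin{equation}\label{eq:step}
g_{k_0}(0)\le\rho,\qquad g_{k-1}(0)\le g_k(0)+\rho ,
\end{equation}
since otherwise $C_{k_0+1}$ or $C_k$ would contain a ball of radius $\rho/(2+2\Lambda)$. Write
\[
Z_k(\zeta)=(\zeta,g_k(\zeta)),\qquad \sigma_k=\tau_k\circ Z_k .
\]

\paragraph{A Moving Window.} Let $\chi$ be the probability density on $\R^d$ proportional to $(\rho-|\zeta|)_+$. For $V\in\R^{d+1}$ with $\zeta$-component $V^\zeta$, define
\[
\langle u\rangle_V=\int\chi(\zeta-V^\zeta)\,u(\zeta)\,d\zeta .
\]
We move this window by the average chord. Start with $V_{k_0}=0$. For $k=k_0,k_0-1,\dots$, choose any $V_{k-1}$ with
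\begin{equation}\label{eq:rec}
\bigl|V_{k-1}-V_k-\langle\sigma_k\rangle_{V_k}v_k\bigr|\le\eps^3 .
\end{equation}
Stop at the first vector of length at least $\rho$, and call it a \emph{drift} of $U$. The tolerance in \eqref{eq:rec} allows for rounding. Note that $M\eps^3\le\eps$.

\begin{lem}[Transport]\label{lem:drift}
The procedure stops at a positive index, and $|g_k|\le H\rho/2$ on $D$ for all indices visited. Every drift $V$ satisfies
\begin{equation}\label{eq:drift}
\boxed{\ |V|\ge\rho,\qquad |\nabla f(z_U)\cdot V|\le C\eps\ }
\end{equation}
where $z_U$ is the center of $U$.
\end{lem}

\begin{proof}
\emph{One step.} Suppose that $|V_k|<\rho$ and $|g_k|,|g_{k-1}|\le H\rho/2$. Put $S(\zeta)=\zeta+\sigma_k(\zeta)v_k^\zeta$. The chords have length at most $\theta\rho$, so for $|\zeta|\le2\rho$ they end on the graph of $g_{k-1}$. Thus
\begin{equation}\label{eq:chord}
Z_{k-1}\circ S=Z_k+\sigma_kv_k,\qquad F\circ Z_{k-1}\circ S=F\circ Z_k
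\end{equation}
on the window. We claim that every continuous $u$ on $D$ satisfies
\begin{equation}\label{eq:one}
\bigl|\langle u\circ S\rangle_{V_k}-\langle u\rangle_{V_{k-1}}\bigr|\le e_k\|u\|_\infty,
\qquad e_k=C\bigl(\rho^{-d}\Var(\tau_k;U)+\eps^3/\rho\bigr).
\end{equation}

Let $T\le C\Var(\tau_k;U)$ be the variation of $\sigma_k$ in the interior of $D$. By \eqref{eq:rec},
\[
\bigl|\chi(\zeta-V_k^\zeta)-\chi(S(\zeta)-V_{k-1}^\zeta)\bigr|\le C\rho^{-d-1}\bigl(|\sigma_k(\zeta)-\langle\sigma_k\rangle_{V_k}|+\eps^3\bigr).
\]
The Poincar\'e inequality on $D$ and the bound $\chi\le C\rho^{-d}$ give $\int_D|\sigma_k-\langle\sigma_k\rangle_{V_k}|\le C\rho T$. With an error of the permitted size, we may therefore replace $\langle u\circ S\rangle_{V_k}$ by $\int_D\varphi\circ S$, where $\varphi=\chi(\cdot-V_{k-1}^\zeta)u$.

It remains to show that
\[
\Bigl|\int_D\varphi\circ S-\int_D\varphi\Bigr|\le\|\varphi\|_\infty T .
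\]
On each line parallel to $v_k^\zeta$, the map $S$ has the form $a\mapsto a+b(a)$, with $b$ piecewise affine and possibly discontinuous. Let $\Phi$ be a primitive of $\varphi$ on the line. Since $\varphi$ is supported in $|\zeta|<3\rho$, the total increment of $\Phi\circ S$ across $D$ is $\int\varphi$. This increment also equals $\int(\varphi\circ S)(1+b')$ plus the jumps of $\Phi\circ S$. The two line integrals thus differ by at most $\|\varphi\|_\infty$ times the variation of $b$. Integrating over the lines proves \eqref{eq:one}.

\emph{The front stays in the box.} Fix $\theta$ so small that $\sum_ke_k\le1/H$ for small $\eps$. Apply \eqref{eq:one} to $u=g_{k-1}$ and use \eqref{eq:rec} and \eqref{eq:chord}. Summing over the steps down to an index $k$ gives
\[
\bigl|\langle g_k\rangle_{V_k}-\langle g_{k_0}\rangle_0-V_k^s\bigr|\le\rho/2+\eps\le\rho ,
\]
where $V_k^s$ is the $s$-component. As long as $|V_k|<\rho$, this and \eqref{eq:step} yield $g_k(0)\le(3+3\Lambda)\rho$ and $g_{k-1}(0)\le(4+3\Lambda)\rho$. By the choice of $H$, the assumptions of the next step hold. They therefore hold throughout, by induction. Since $g_0=H\rho$, the procedure stops before reaching index $0$.

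\emph{The drift is almost tangent.} Let $\mathcal E(z)=F(z)-f(0)-\nabla f(0)\cdot z$. By \eqref{eq:acc} and \eqref{eq:scales}, $|\mathcal E|\le C\eps$ on $U$. By \eqref{eq:chord},
\[
\sigma_k\,\nabla f(0)\cdot v_k=\mathcal E\circ Z_k-\mathcal E\circ Z_{k-1}\circ S .
\]
Average over the window and apply \eqref{eq:one} with $u=\mathcal E\circ Z_{k-1}$. The sum over all steps telescopes, leaving $|\nabla f(0)\cdot V|\le C\eps(1+\sum_ke_k)+CM\eps^3$.
\end{proof}

\subsection{Counting Blocks of Layers}\label{sec:count}

A drift of $U$ depends only on the layers in $I(U)$. The next lemma, proved in Appendix~\ref{app:lower}, shows that $O(L)$ bits per layer determine one.

\begin{lem}[Records]\label{lem:record}
Fix a frame and $1\le r\le M$. There is a set of at most $e^{CrL}$ \emph{records}, independent of $F$ and $\phi$, each specifying a set $E\subset\R^{d+1}$ and a vector $V(U)$ for every box $U$, with the following property. For every $F$ as above and every integer interval $I$ of length $3r$, some record satisfies:
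\begin{enumerate}
\item[(a)] $E\supset\bigcup_{k\in I}C_k$ and $|E|\le C\sum_{k\in I}(|C_k|+\eps^2)$;
\item[(b)] $V(U)$ is a drift of $U$ whenever $U$ is good and $I(U)\subset I$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:hard} for $d\ge3$]
\emph{A random target.} Tile $\R^d$ by cubes $Q$ of side $\lambda$, with centers $x_Q$. The \emph{core} of a cube is the concentric cube of half the side. Let $\vartheta$ be smooth, supported inside the centered unit cube, and equal to $1$ on its core. Set
\[
\psi(x)=c\lambda\sum_Q\vartheta\Bigl(\frac{x-x_Q}{\lambda}\Bigr)\,\alpha_Q\cdot(x-x_Q),
\]
where the $\alpha_Q$ are independent and uniform in $B^d$. For small $c$, this is admissible in \eqref{eq:target}. On the core of $Q$ we have $\nabla\psi=c\lambda\alpha_Q$.

A box \emph{belongs to} $Q$ if the $x$-component of its center lies in that core. Given a record, a \emph{candidate} is a box that lies in $E$ and belongs to some $Q$. Let $J$ be the number of candidates. A candidate is \emph{confirmed} if $V(U)$ satisfies \eqref{eq:drift}.

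\emph{An accurate network produces many confirmed candidates.} Suppose that \eqref{eq:acc} holds. By Lemma~\ref{lem:good}, at least $c\rho^{-d-1}$ good boxes belong to cubes. For some power of two $r\le M$, at least $c\rho^{-d-1}/L$ of them have $I(U)$ of length in $[r,2r)$. Call these boxes \emph{selected}.

The interval of each selected box lies in one of the $O(M/r)$ intervals $[ir,(i+3)r]$. Take a record from Lemma~\ref{lem:record} for each of these intervals. By (a), the sum of $J+r\rho^{-d-1}/M$ over these records is at most $C\rho^{-d-1}$. Hence one of the intervals contains $I(U)$ for at least
\begin{equation}\label{eq:Y}
Y=\frac cL\Bigl(J+\frac{r\rho^{-d-1}}M\Bigr)
\end{equation}
selected boxes. These boxes lie in $E$, and they are confirmed by (b) and Lemma~\ref{lem:drift}.

The boxes belonging to one $Q$ lie in a tube of radius $C\lambda$ and length $1$, so they occupy at most $C\lambda^{d-1}\rho^{-d}$ columns. By Lemma~\ref{lem:good}, at most $W=C\lambda^{d-1}\rho^{-d}$ of the boxes just found belong to any one $Q$. Define
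\[
X_Q=\min\bigl(1,\ W^{-1}\#\{\text{confirmed candidates belonging to }Q\}\bigr).
\]
We have shown that, for some frame, some $r$ and some record,
\begin{equation}\label{eq:event}
\sum_QX_Q\ge Y/W .
\end{equation}

\emph{This is unlikely.} Fix a frame, $r$ and a record. The candidates, the vectors $V(U)$ and the number $Y$ are now deterministic, and the $X_Q$ are independent. Since $\nabla f=(\nabla\phi,-1)$ with $|\nabla\phi|\le C$, condition \eqref{eq:drift} requires the $x$-component of $V(U)$ to have length at least $c\rho$. It then confines $\alpha_Q$ to a fixed slab of width $C\eps/(\lambda\rho)=CL^{-2}$. Thus
\[
\mathbb E\sum_QX_Q\le CL^{-2}J/W\le Y/(6W).
\]
By the Chernoff bound, \eqref{eq:event} has probability at most $2^{-Y/W}$. By \eqref{eq:scales} and \eqref{eq:Y},
\[
Y/W\ge\frac{cr}{LM\rho\lambda^{d-1}}\ge crL^3 .
\]
The probability that any accurate $F$ exists is therefore at most $C\sum_{r\ge1}e^{CrL}2^{-crL^3}$, which is less than $1$ for small $\eps$.
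\end{proof}

\section{Constructing the Networks}\label{sec:upper}

By Whitney extension and an affine change of $x$, we may assume that $\phi$ is supported inside $[0,1]^d$ and that $\nabla\phi$ is $C$-Lipschitz. Write $x=(t,p)$ with $p\in\R^{d-1}$. We take $\eps=2^{-6l}$ with $l$ an integer. All grids below are used only on a fixed bounded region containing $[-2,3]^{d-1}$.

\subsection{Programs}

A \emph{bump} is a function $b(p)=(\min_i q_i(p))_+$, formed from at most $C$ affine functions, with $b\le C\eps$. A \emph{program} is a list of instructions acting on $(t,p,y)$, of three kinds:
\begin{itemize}
\item an \emph{advance}, $t\mapsto t+\eps$;
\item an \emph{addition}, $y\mapsto y\pm b(p)$;
\item a \emph{shift} of one coordinate, $p_j\mapsto p_j\pm b(p)$, where $1\pm\partial_jq_i>0$ for all $i$.
\end{itemize}
A shift is inverted by the shift with the opposite sign and with affine functions $q_i/(1\pm\partial_jq_i)$. Our programs start at $t=0$ and contain $1/\eps$ advances. A program has \emph{defect} at most $\delta$ if, in every run starting with $p\in[-1,2]^{d-1}$, the position $p$ stays within $1/2$ of its initial value and $\phi(t,p)-y$ stays within $\delta$ of its initial value.

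\begin{lem}[Realization]\label{lem:real}
A program with $P$ instructions and defect at most $\delta$, where $\delta\ge\eps$, gives a vertical network of depth at most $CP$ with $|F-(\phi-y)|\le C\delta$ on $[0,1]^d\times\R$.
\end{lem}

The proof is in Appendix~\ref{app:upper}. The defect must be small at every intermediate stage, because each stage is the starting point for some inputs of the network.

\subsection{Tracking the Graph}

\begin{lem}[Tracking]\label{lem:track}
Let $\varphi(t,q)$, $q\in\R^m$, have a gradient that is bounded by $C$ and $C$-Lipschitz. For every $n$ there are sums of signed bumps $a_1,\dots,a_n$ such that
\[
\bigl|a_1+\dots+a_\nu-\varphi(\nu\eps,\cdot)+\varphi(0,\cdot)\bigr|\le C\eps L\qquad(1\le\nu\le n).
\]
At every point, the bumps in a single $a_\nu$ have total size at most $C\eps L$. The total number of bumps is at most $Cn\sum_j2^{j(m-1)}$, summed over $1\le2^j\le\min(n,\eps^{-1/2})$.
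\end{lem}

\begin{proof}
Let $I_j$ be piecewise affine interpolation in $q$ on the Kuhn triangulation of mesh $2^{-j}$. These triangulations are nested. Their nodal basis functions are translates and dilates of $(\min_{0\le a,b\le m}(1+q_a-q_b))_+$, where $q_0=0$. Set $I_{-1}=0$, and let $a_\nu$ be the sum of the \emph{updates}
\begin{equation}\label{eq:update}
(I_j-I_{j-1})\bigl[\varphi(\nu\eps,\cdot)-\varphi((\nu-2^j)\eps,\cdot)\bigr]
\end{equation}
over all $j$ such that $2^j\le\eps^{-1/2}$ and $2^j$ divides $\nu$. The bracket and its gradient are bounded by $C2^j\eps$. Each update is therefore bounded by $C\eps$, and is a sum of $C2^{jm}$ signed bumps with bounded overlap. The same estimate shows that, between updates, the accumulated sum at level $j$ lags by at most $C\eps$. There are at most $CL$ levels, and the finest interpolation error is at most $C\eps$. Level $j$ is updated $\lfloor n2^{-j}\rfloor$ times, which gives the count.
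\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:main}]
Take $\varphi=\phi$, $m=d-1$ and $n=1/\eps$, and add $a_\nu$ to $y$ after the $\nu$th advance. This program has at most $C\eps^{-d/2}L$ instructions and defect at most $C\eps L$. Apply Lemma~\ref{lem:real} and rescale $\eps$.
\end{proof}

\subsection{Bit Extraction in Dimension Four}

Now let $d=4$, so that $p\in\R^3$. A direct update at level $j$ costs $C8^j$ instructions. Call the level \emph{fine} if $4\eps^{-1/3}\le2^j\le\eps^{-1/2}$. For a fine level, put
\[
n=2^j\eps^{1/3},\qquad \rho_j=n\eps .
\]
Then $n\ge4$ is a power of two, $n^2\le2^j$, and $2^{-j}$ is a multiple of $\rho_j$. For $0<\eta<\eps/2$, call $p$ \emph{regular} if all its coordinates are at distance at least $\eta$ from $\eps\Z$. The next lemma saves a factor $n^2$ in the cost.

\begin{lem}[Table Lookup]\label{lem:table}
Let $j$ be fine. Let $\beta(p)\in\{0,1\}$ be constant on the grid cubes of side $2^{-j}$. Let $\omega(p_1)$ be constant on the grid intervals of length $\rho_j$, with $|\omega|\le C\eps$. For any fixed $t$, there is a list of at most $Cn/\eps$ shifts and additions that
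\begin{enumerate}
\item[(a)] keeps every $p$ within $C\rho_j$ of its initial position, and finally returns it there;
\item[(b)] keeps $\phi(t,p)-y$ within $C\eps L$ of its initial value;
\item[(c)] adds $\beta(p)\omega(p_1)$ to $y$ if $p$ is regular.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: sliding along the graph.} We treat each grid interval for $p_1$ in turn, and describe the construction on $[0,n\eps]$. Apply Lemma~\ref{lem:track} to $\phi(t,\cdot)$, with $p_1$ as its time variable and $q=(p_2,p_3)$. This uses at most $Cn^2$ bumps. For $\nu=1,\dots,n-2$, do the following.
\begin{itemize}
\item Shift $p_1$ by the tent supported on $[(\nu-1)\eps,(\nu+1)\eps]$ with peak $\eps$ at $(\nu-1)\eps+\eta$.
\item Add $a_\nu$ to $y$, with each of its bumps $b$ replaced by
\[
\bigl(\min\{b,\ C(p_1-(\nu-1)\eps),\ C((\nu+2)\eps-p_1)\}\bigr)_+ .
\]
For large $C$ this equals $b$ when $p_1$ lies in the window $[\nu\eps,(\nu+1)\eps]$.
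\end{itemize}
Consider a point just after the $\nu$th shift. If it is to the right of the window, it has not moved yet. If it is to the left, it never moves again. It therefore lies in the window for a consecutive run of steps, during which it receives exactly $a_\nu$. It is affected by at most one further step on each side of that run. By Lemma~\ref{lem:track}, $\phi-y$ changes by at most $C\eps L$.

The shifts send $[\eta,n\eps-\eta]$ into $[(n-2)\eps+\eta,n\eps-\eta]$. Two more tents, supported in $[(n-2)\eps,n\eps]$, contract this interval by an arbitrarily small factor $\kappa>0$ towards $(n-1)\eps$. We call that point an \emph{anchor}. Repeat the whole construction for $p_2$. The total cost is at most $Cn^2/\rho_j=Cn/\eps$.

\emph{Step 2: loading words.} Fix $\mu<c\eta/n^2$. Near the anchors, write $p_1=\text{anchor}+\mu u$ and $p_2=\text{anchor}+\mu v$. A point that was initially regular is still in its original cube, and has $u,v\to0$ uniformly as $\kappa\to0$.

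Group the cubes into blocks of $n^2$ consecutive cubes in the $p_1$ direction, aligned in the same way in every row. If $\beta$ takes the values $\beta_1,\dots,\beta_{n^2}$ on a block, its \emph{word} is $\sum_i2\beta_i3^{-i}$. For each block, one shift adds the word to $u$. Its bump vanishes outside the block and is constant at distance at least $\eta$ from the boundary. The cost is at most $C8^j/n^2=Cn/\eps$.

\emph{Step 3: reading bits.} Let $T$ be a sum of two tents with $T(u)=3u$ on $[0,1/3]$ and $T(u)=3u-2$ on $[2/3,1]$. Let $R$ be the trapezoid that equals $1$ on $[0.6,1.2]$ and vanishes outside $[0.4,1.4]$. Applied to a word, $R$ returns the first bit and $T$ deletes it.

We perform $n^2$ rounds. In round $i$, first add $\omega R(u)$ to $y$ at every $p_1$-anchor lying in the $i$th cube of its block. We call these additions \emph{reads}. Then apply, at all anchors, the shifts
\[
v\mapsto v+T(u),\qquad u\mapsto\kappa u,\qquad u\mapsto u+(\min\{v,2-v\})_+,\qquad v\mapsto\kappa v .
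\]
Here each contraction has the stated form on $[-2,2]$ and is the identity outside $[-3,3]$, so it consists of two tents. As $\kappa\to0$, these four maps send $(u,0)$ to $(T(u),0)$ for each word $u$. The function $R$ is constant near every word. For sufficiently small $\kappa$, every regular point therefore receives exactly $\beta(p)\omega(p_1)$. The cost is at most $Cn^2/\rho_j=Cn/\eps$.

Steps 2 and 3 move an arbitrary point by at most $Cn^2\mu<\eps/10$ in total. Each anchor is read only once, so no point is affected by more than one read. These steps thus change $\phi-y$ by at most $C\eps$.

\emph{Step 4: undoing the computation.} Apply, in reverse order, the inverses of all instructions except the reads. Every $p$ retraces its path and the additions of Step 1 cancel. This gives (a), (b) and (c).
\end{proof}

\begin{proof}[Proof of \eqref{eq:main4}]
\emph{The updates.} Use \eqref{eq:update} with $\varphi=\phi$, but let $I_j$ be the first order Taylor polynomial in $p$ at the center of each grid cube of side $2^{-j}$. The estimates in Lemma~\ref{lem:track} still apply. Each update is bounded by $C\eps$, and the partial sums stay within $C\eps L$ of $\phi(t,\cdot)$. There are at most $2/\eps$ updates.

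At each fine level, replace the update by its values at the centers of the grid cubes of side $\rho_j$. The accumulated sum at level $j$ has slope at most $C2^{-j}$, so it changes by at most $C2^{-j}\rho_j\le C\eps$. A fine update is now a sum of four terms. Each is a coefficient of size at most $C\eps$, constant on the $2^{-j}$-cubes, times a bounded step function of one coordinate. Expand the positive and negative parts of the coefficients in binary to accuracy $\eps^2$. The total rounding error is at most $C\eps$. At regular points, the update is then performed by $CL$ applications of Lemma~\ref{lem:table}, with the coordinates permuted as needed.

At the other levels, the update on a cube is a difference of two positive affine functions of size at most $C\eps$. Taking minima with steep affine functions that vanish on the faces produces two bumps. These perform the update at the regular points of that cube.

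\emph{Irregular points.} Take $\eta=\eps^4$, and translate the $i$th update and its grids by $3i\eta$ in every coordinate. Lemma~\ref{lem:table} applies equally to translated grids. The total translation is at most $6\eps^3$. Hence a fixed $p$ is irregular for at most three updates, and changes its grid cube of side $\eps$ at most three times.

Between these events, the updates received by $p$ add up, within $C\eps$, to the untranslated updates at one fixed point within $C\eps^3$ of $p$. So $\phi-y$ changes by at most $C\eps L$ over each such stretch. During any single update, regular or not, it changes by at most $C\eps L^2$. The defect is therefore at most $C\eps L^2$.

\emph{The number of layers.} Level $j$ is updated $2^{-j}/\eps$ times. The number of instructions is at most
\[
\frac1\eps+C\sum_{j\text{ not fine}}\frac{2^{-j}}\eps\,8^j+C\sum_{j\text{ fine}}\frac{2^{-j}}\eps\,L\,2^j\eps^{-2/3}\le C\eps^{-5/3}L^2 .
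\]
Lemma~\ref{lem:real} and a rescaling of $\eps$ give depth at most $C\eps^{-5/3}L^{16/3}$. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}\label{sec:concl}

For $d=2,3,4$, the layers used in \cite{VLL} can be arranged to reach the exponents $1$, $3/2$ and $5/3$, and no arrangement of them does better. Other layers of the same width give no better exponent when the level-set function is to be approximated.

The exponent $\gamma_d$ reflects two competing costs. Features of width $\lambda$ must be refreshed about $\lambda/\eps$ times during a sweep. A refresh costs about $\lambda^{-(d-1)}$ layers if done directly, and at least about $1/\eps$ layers if the domain is first distorted to make room for a computation. The costs meet at $\lambda=\eps^{1/(d-1)}$. For $d\ge5$ our upper and lower bounds do not match, and we have not settled the zero contour problem for nonvertical networks described in Remark~\ref{rem:scope}.

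\begin{thebibliography}{99}
\small
\bibitem{BMM} P.~Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10, 1998.
\bibitem{Beise} H.-P.~Beise, S.~Dias Da Cruz and U.~Schr\"oder. On decision regions of narrow deep neural networks. arXiv:1807.01194.
\bibitem{Bennett} C.~H.~Bennett. Logical reversibility of computation. \emph{IBM J. Res. Develop.} 17, 1973.
\bibitem{BG} H.-J.~Bungartz and M.~Griebel. Sparse grids. \emph{Acta Numer.} 13, 2004.
\bibitem{DL} R.~J.~DiPerna and P.-L.~Lions. Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.} 98, 1989.
\bibitem{GJ} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18, 1995.
\bibitem{HS} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
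\bibitem{Johnson} J.~Johnson. Deep, skinny neural networks are not universal approximators. arXiv:1810.00393.
\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.
\bibitem{Narrow} Quantitative universal approximation and statistical estimation with narrow ReLU networks. arXiv:2612.08525.
\bibitem{RenLim} J.~Ren and L.-H.~Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856.
\bibitem{SS} H.~Siegelmann and E.~Sontag. On the computational power of neural nets. \emph{J. Comput. System Sci.} 50, 1995.
\bibitem{VLL0} J.~Vallin, K.~Larsson and M.~G.~Larson. The geometric structure of fully-connected ReLU layers. arXiv:2310.03482.
\bibitem{VLL} J.~Vallin, K.~Larsson and M.~G.~Larson. Implicit hypersurface approximation capacity in deep ReLU networks. arXiv:2407.03851.
\bibitem{Warren} H.~E.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
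\bibitem{Yar} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. arXiv:1802.03620.
\bibitem{YZ} D.~Yarotsky and A.~Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. arXiv:1906.09477.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:cells}}\label{app:cells}

\begin{proof}[Proof of Lemma~\ref{lem:chords}]
Write $v_k=(v^x,v^y)$, $h=h_k|v^x|/2$ and $w=w_k/2$, so that $h\le w\le1$. Along any chord parallel to $v_k$, the function $f$ changes by at most $2\eps$. Since $|\nabla\phi|\le C$, this gives $h_k\le C(h+\eps)$. It suffices to prove $hw\le C\eps$, and we may assume that $h>0$ and $w\ge\sqrt\eps$.

Take a longest chord, and a segment in $C_k$ whose $x$-projection has length $w_k$. The midpoints of pairs of points from these two segments form a parallelogram in $C_k$, possibly degenerate. Its $x$-projection has a corner $x_0$ and sides $hu'$ and $wu$, with $u'=v^x/|v^x|$ and $|u|=1$. Write $\Delta_ag=g(\cdot+a)-g$. For each $h'\in[0,h]$, the function $\Delta_{h'u'}\phi$ is within $2\eps$ of the constant $h'v^y/|v^x|$ on $[x_0,x_0+wu]$. Consequently
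\begin{equation}\label{eq:diff}
|\Delta_{bu}^2\Delta_{h'u'}\phi(x_0+au)|\le8\eps\qquad\text{for }0\le a\le b\le w/3 .
\end{equation}

At most $d-1$ of the $2d-1$ fixed vectors are orthogonal to a given unit vector. By compactness, there is thus a constant $c_1>0$ such that one of them has $|\omega\cdot u|,|\omega\cdot u'|\ge c_1$. Let $j$ be the first index for which $\omega_j$ is this vector and $A^{-j}\le c_1w/(3\pi)$. Then $A^{-j}\ge cw$, and $j\le L$ for small $\eps$. Choose
\[
b=\frac{\pi}{A^j|\omega_j\cdot u|},\qquad h'=\min(h,A^{-j})\ge ch .
\]
As $a$ runs over $[0,b]$, the phase of the $j$th term of \eqref{eq:target} runs over an interval of length $\pi$. For some $a$, its contribution to \eqref{eq:diff} therefore has absolute value
\[
8A^{-2j}\bigl|\sin(A^jh'\omega_j\cdot u'/2)\bigr|\ge2c_1h'A^{-j}.
\]
The other terms and $\psi$ contribute at most
\[
\sum_{i<j}b^2h'A^i+\sum_{i>j}4h'A^{-i}+2dc_0bh'
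\le\Bigl(\frac{(\pi/c_1)^2+4}{A-1}+\frac{2\pi dc_0}{c_1}\Bigr)h'A^{-j}.
\]
Fix $A$ and $c_0$ so that the bracket is at most $c_1$. Then $c_1h'A^{-j}\le8\eps$, and $hw\le C\eps$ follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Let $j$ be the last index with $|K_j|\ge|\Omega|/2$. By Corollary~\ref{cor:var}, $|K_j|\le2|\Omega|/3$. The lower bound on its volume shows that the convex set $K_j$ contains a ball of some fixed radius $c_2$, with center $o$. The upper bound shows that $K_j$ misses a cube of fixed size at one corner of $\Omega$. Indeed, a convex set meeting small cubes at all the corners contains most of $\Omega$.

Let $B_0$ be a fixed ball in that corner cube, with center $z_0$ and radius at most $c_2/4$. If $z\in G_k\cap B_0$, then $k<j$, because $G_k\subset K_k$. Thus $\ell_k\le0$ on $K_j$, and the unit normal $\nu=\nabla\ell_k/|\nabla\ell_k|$ satisfies $\nu\cdot(z-o)\ge c_2$. It follows that $\nu\cdot(z_0-o)\ge3c_2/4$. From a fixed, sufficiently fine finite set of unit vectors, choose $e$ close to the direction of $z_0-o$. Then $\nu\cdot e\ge c$ for all such $k$. Take $e$ as the $s$-axis.
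\end{proof}

\subsection{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:record}]
Indices in $I$ that correspond to no cell or no layer are ignored. By John's theorem, a cell lies in a bounded rectangular box, of some orientation, with volume at most $C|C_k|$. Enlarge this box by $\eps^3$ on each side and round its parameters to accuracy $\eps^4$. This gives a set $E_k\supset C_k$ with $|E_k|\le C(|C_k|+\eps^2)$, taken from a fixed family of $\eps^{-C}$ sets. Let $E=\bigcup_{k\in I}E_k$. There are at most $e^{CrL}$ possibilities for $E$.

Choose $\kappa$ of order $\eps^4$ with $\rho/\kappa$ an integer, and place the corners of the boxes on the grid $\kappa\Z^{d+1}$. When $\partial_s\ell_k\ne0$, let $z_k(\zeta)$ be the point of $P_k$ above $\zeta$. For $i,k\in I$, and for $\zeta\in\kappa\Z^d$ and $a\in\kappa\Z$ in a fixed bounded range, record the signs of
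\[
\ell_k(\zeta,a),\qquad \partial_s\ell_k,\qquad (\partial_s\ell_k)\,\ell_i\bigl(z_k(\zeta)+av_k\bigr),
\]
and of each coordinate of $v_k$ minus $a$. These are at most $\eps^{-C}$ polynomials of degree at most $3$ in the $Cr$ parameters of the layers in $I$. Warren's bound, in the form of \cite{GJ}, says that $P$ polynomials of degree at most $3$ in $m\le P$ variables realize at most $(24eP/m)^m$ sign patterns, zeros included. So there are at most $e^{CrL}$ patterns.

Suppose that $U$ is good and $I(U)\subset I$. No cell with an index below $I$ meets $U$, so
\[
K_k\cap U=\{z\in U:\ \ell_i(z)\le0\text{ for all }i\in I,\ i\le k\}\qquad(k\in I).
\]
The signs therefore determine $k_0$. By Lemma~\ref{lem:drift}, all fronts visited stay inside $U$, so all steps of \eqref{eq:rec} use layers in $I$. For these steps the signs determine $v_k$ within $C\kappa$. At each grid point $\zeta$ of the window, they also determine whether $z_k(\zeta)\in G_k\cap U$, and which points $z_k(\zeta)+av_k$ lie on its chord. Thus they determine $\sigma_k(\zeta)$ within $\kappa$. If $\partial_s\ell_k\le0$, the base misses $U$ and $\sigma_k=0$.

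The superlevel sets of $\sigma_k$ are convex and $\sigma_k\le\rho$. A Riemann sum on the grid therefore computes $\langle\sigma_k\rangle_{V_k}$ with error at most $C\kappa$, which is well within the tolerance of \eqref{eq:rec}. So the signs and the position of $U$ determine a drift by a fixed rule. For any sign pattern and any box, let $V(U)$ be the output of this rule, or $0$ if it gives none.
\end{proof}

\subsection{Proofs of Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
We maintain a hyperplane $t=t_0$. Inputs with larger $t$ are still untouched, and all other inputs have been mapped onto this hyperplane. An advance is one projection onto $\{t\ge t_0+\eps\}$ along the $t$-axis.

Any other instruction has the form $(p,y)\mapsto(p,y)+b(p)\xi$, where $b=(\min_iq_i)_+$ and $\xi$ is a signed coordinate vector. Let $B$ bound all $|q_i|$ on $[-2,3]^{d-1}$, and let $\eta>0$. Apply the following vertical projections.
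\begin{enumerate}
\item For each $i$, project along the $t$-axis onto $\{t\ge t_0+\eta(B-q_i(p))\}$.
\item Project along $(\eta,\xi)$ onto $\{t\ge t_0+\eta B\}$.
\item Project along the $t$-axis onto $\{t\ge t_0+2\eta B\}$.
\end{enumerate}
After the first group, a point of the hyperplane has $t=t_0+\eta(B-\min_iq_i(p))$. The next projection moves its $(p,y)$ by exactly $b(p)\xi$, and the last one places it on the new hyperplane $t=t_0+2\eta B$. An input between the two hyperplanes also ends on the new one, after $(p,y)$ has moved by a fraction of $b(p)\xi$. Choose the numbers $\eta$ so that these extra increases of $t$ total at most $\eps$.

An input moves by at most $C\eps$ during the instruction that first reaches it, and follows the program afterwards. At that stage, the position map of the program is continuous and within $1/2$ of the identity on $[-1,2]^{d-1}$. By Brouwer's theorem, its image covers $[-1/2,3/2]^{d-1}$. The input thus continues along one of the runs in the definition of the defect, so $\phi-y$ changes by at most $C\delta$ in total. At the end $t\ge1$ and $\phi=0$. The affine output $-y$ gives the required network.
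\end{proof}

\end{document}
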